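# Distributed Detection with Unacknowledged Packet Losses: The Effective Number of Sensors under Push-Sum

Claude

*Autonomous unpublished manuscript*

## Abstract

We consider $N$ sensors that pool their log-likelihoods by push-sum. In each round every sensor splits a common fraction $a$ of its value among its neighbors. Packets are lost independently with a common probability $p$ and are not acknowledged, and $a$ and $p$ are bounded away from one. The sensors then agree on a random weighted average, which is as accurate as a plain average over some number $N_{\rm eff}\le N$ of sensors. We bound the error on an arbitrary strongly connected network whenever $p\Gamma$ is small, where $\Gamma$ measures how many links two random walks share. For transitive networks satisfying a mixing condition we find the exact law: if $p\Gamma/(1-p)\to\beta<\infty$, then $N_{\rm eff}/N\to\max(1-\beta,0)$. Next we show that $N_{\rm eff}\le e^{C/(pa)}$ on every planar deployment of bounded range and density, for all nondegenerate reversible splitting weights. The probability of a wrong decision then stays bounded away from zero however many sensors are added. Finally, we construct non-reversible weights on periodic square grids of side $2^m$ for which $N_{\rm eff}\ge(1-Cp)N$.

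## 1 Introduction

A network of sensors should be able to decide among hypotheses as reliably as a single node holding all observations. Saligrama, Alanyali and Savas [21] showed that linear message passing attains the centralized MAP decision on any strongly connected network, even with random packet losses. Their algorithm is of the type known as push-sum [17]. It requires a sensor to normalize each message by the number of neighbors that actually receive it. This takes feedback from the receivers, which a one-way link cannot provide. In this paper we ask how much of the centralized performance survives without that feedback.

Earlier work on unacknowledged losses falls into two groups. The first changes the algorithm. Running sums [13] recover the exact average, but a receiver must identify its senders and keep a record for each. Compensation at the receiver [9] is accurate on large networks if the expected update is doubly stochastic [10]. The second group studies push-sum as it is. Gerencsér and Hendrickx [12] proved for a gossip version that consensus is still reached, on a random value, and they analyzed its error for two nodes. Convergence rates are given in [11]. To our knowledge the size of the error on large networks has remained open.

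Our approach is to view the consensus weights as the stationary endpoint distribution of a directed polymer. On $\mathbb Z^d$, polymers are delocalized at weak disorder if $d\ge3$ [2]. They are localized at every disorder if $d=2$ [18, 1], with a crossover at logarithmically weak disorder [4]. Other walks and infinite graphs are treated in [16, 8]. We borrow the following tools from this literature:

- the relation between free energy and overlap [6];
- a Green's function as a test function [5];
- fractional moments [7];
- a restart inequality of Junk [14];
- a test for rare large partition functions due to Junk and Lacoin [15].

The additional work is to obtain estimates at infinite time, uniformly over finite and possibly inhomogeneous networks, for disorder that consists of rare total losses.

Sections 2 and 3 describe the model. Throughout, losses are independent with a common rate $p$, all sensors transmit the same fraction $a$, and both are bounded away from one. The main results are as follows.

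**(A)** On any strongly connected network, the error of the weights, measured in the stationary distribution, is $O(p\Gamma)$ once $p\Gamma$ is small. For equal splitting on an undirected graph, $\Gamma$ is at most a constant times $a$ times the largest effective resistance (Section 4).

**(B)** On transitive networks satisfying a mixing condition, the efficiency $N_{\rm eff}/N$ tends to $\max(1-\beta,0)$ whenever $p\Gamma/(1-p)$ has a finite limit $\beta$. This covers tori of dimension at least two, hypercubes and transitive expanders (Section 4.1).

**(C)** On any planar deployment of bounded range and density with nondegenerate reversible weights, $N_{\rm eff}$ is bounded independently of $N$, and the error probability has a floor (Section 5).

**(D)** Reversibility cannot be dropped from (C). A suitable drift along the rows of a periodic square grid of side $2^m$ gives efficiency at least $1-Cp$, for every $m\ge2$ (Section 6).

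## 2 Setup

The network is a strongly connected directed graph $G=(V,E)$ with $N\ge2$ sensors and no self-loops. Observations $y_v$ are conditionally independent given the true hypothesis among $H_1,\dots,H_M$, with densities $f_{i,v}$. Sensor $v$ starts with the values

$$z_0^i(v)=\log f_{i,v}(y_v)+N^{-1}\log \Pr(H_i),$$

so that a MAP estimate maximizes $\sum_v z_0^i(v)$.

A *design* consists of a fraction $a>0$ and a stochastic matrix $S$ with $S(u,v)>0$ exactly when $(u,v)\in E$. In each round, sensor $u$ keeps the fraction $1-a$ of its values and sends the fraction $aS(u,v)$ to $v$. Thus

$$z^i_{k+1}(v)=(1-a)z_k^i(v)+a\sum_u z^i_k(u)S(u,v)\chi_k(u,v). \tag{1}$$

The variables $\chi_k(u,v)\in\{0,1\}$ are independent of each other and of the observations, and they vanish with probability $p>0$. Sensor $v$ declares a hypothesis that maximizes $z_k^i(v)$. On a $d$-regular graph, the choice $a=d/(d+1)$ and $S(u,v)=1/d$ is the broadcast algorithm of [21], with the number of receivers replaced by the number of neighbors.

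We fix $\theta\in(0,1/2]$ and assume that $a,p\le1-\theta$. Positive constants $c,C$ may change from line to line. They depend only on $\theta$ unless stated otherwise.

Let $\pi$ be the stationary distribution of $S$. Let $B(x,r)$ denote a ball in the graph distance, with directions ignored.

**Definition 2.1** A design is

- *nondegenerate* if $S(u,v)\ge\theta$ on all links and $\min\pi\ge\theta\max\pi$;
- *reversible* if $\pi(u)S(u,v)=\pi(v)S(v,u)$ for all $u,v$;
- *transitive* if the permutations of $V$ that preserve $S$ act transitively;
- of *growth* $D\in\mathbb N$ if $|B(x,r)|\le r^D$ for all $x$ and all $r\ge2$.

Equal splitting on an undirected graph with degrees at most $1/\theta$ is nondegenerate and reversible.

## 3 Collaborative Framework

Decisions do not change if all values are divided by $1-ap$ in each round. Define

$$\alpha=\frac{a(1-p)}{1-ap}\in[\theta a,a],\qquad P=(1-\alpha)I+\alpha S,\qquad \sigma^2=\frac p{1-p}.$$

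Put $\xi_k=\chi_k/(1-p)$ on links and $\xi_k(v,v)=1$. On a link, $\xi_k$ has mean $1$, variance $\sigma^2$, and values in $[0,1/\theta]$. For row vectors, (1) becomes the linear system

$$z^i_{k+1}=z^i_kA_k,\qquad A_k(u,v)=P(u,v)\xi_k(u,v).$$

The following fact is standard; compare [12].

**Lemma 3.1** *Almost surely there is a positive probability vector $w$ such that every column of $A_0\cdots A_k$, normalized to sum to one, converges to $w$. Moreover $w$ is proportional to $A_0w'$, where $w'$ is a copy of $w$ independent of $A_0$.*

**Proof.** Each $A_k$ has a positive diagonal, so it does not expand Hilbert's projective metric. A run of $N$ loss-free rounds gives a fixed positive matrix, which is a strict contraction with an image of finite diameter [22, Chapter 3]. Infinitely many disjoint runs occur. The nested cones $A_0\cdots A_k\mathbb R_+^V$ therefore shrink to a positive ray. Removing the first factor gives the last assertion. □

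All sensors thus eventually select a hypothesis that maximizes $\sum_vw(v)z_0^i(v)$.

**Definition 3.1 (Effective number of sensors)** $N_{\rm eff}=1/\mathbb E\sum_vw(v)^2$. The ratio $N_{\rm eff}/N$ is the *efficiency*.

For i.i.d. inputs of unit variance, the consensus value has variance $1/N_{\rm eff}$. Efficiency also controls decisions. Suppose there are two hypotheses and the log-likelihood ratios are i.i.d. Gaussian. Then the consensus error is independent of the sample mean. Bounding the density of the sample mean shows that the consensus differs from the MAP decision with probability at most $(N/N_{\rm eff}-1)^{1/2}$, at every signal strength.

It is convenient to trace packets backwards. Define

$$K(v,u)=\frac{\pi(u)P(u,v)}{\pi(v)},\qquad \kappa(v)=\sum_{u\ne v}K(v,u)^2,\qquad \mu(v)=\frac{\pi(v)w(v)}{\sum_u\pi(u)w(u)}.$$

The matrix $K$ is stochastic with stationary distribution $\pi$. Let $W,W_1,W_2,\dots$ be independent copies of the matrix with entries $K(v,u)\xi_0(u,v)$, independent of $\mu$. By Lemma 3.1, the law of the row vector $\mu$ is invariant under

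$$\mu\mapsto\mu^+=\frac{\mu W}{\mu W\mathbf 1}=\frac{\mu K+\zeta}{1+X},\qquad \zeta=\mu(W-K),\quad X=\sum_u\zeta(u). \tag{2}$$

Here $\theta\le1+X\le1/\theta$. Given $\mu$, the entries $\zeta(u)$ are independent and centered. Their variances and the variance of $X$ are

$$s_u=\sigma^2\sum_{v\ne u}\mu(v)^2K(v,u)^2,\qquad s=\sum_us_u=\sigma^2\sum_v\mu(v)^2\kappa(v). \tag{3}$$

For row vectors write $\|f\|^2=\sum_vf(v)^2/\pi(v)$. Set

$$Q=\|\mu\|^2,\qquad \mathcal E=\mathbb EQ-1=\mathbb E\|\mu-\pi\|^2.$$

The quantities $Q-1$ and $N\sum w(v)^2-1$ are the squared coefficients of variation of $w$ under $\pi$ and under the uniform distribution. Hence $\mathcal E$ and $N/N_{\rm eff}-1$ agree within a factor $(\max\pi/\min\pi)^3$. They are equal if $\pi$ is uniform.

By the subadditive ergodic theorem, $n^{-1}\log(\mathbf 1^{\mathsf T}W_1\cdots W_n\mathbf 1)$ converges almost surely and in mean to a constant $\lambda$. Since $\mu$ is positive, we may replace $\mathbf 1^{\mathsf T}$ by $\mu$, and invariance gives $\lambda=\mathbb E\log(1+X)$. As $\mathbb EX=0$, Taylor's theorem yields

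$$c\,\mathbb Es\le-\lambda\le C\,\mathbb Es. \tag{4}$$

We will also compare moments of different orders. The usual hypercontractive constants degenerate as $p\to0$, but positivity removes this problem. A related fact for monotone functions of a Poisson process appears in [20].

**Lemma 3.2** *Let $F$ be a multilinear polynomial with nonnegative coefficients in the link variables $\xi$. For $r>1$ put $\rho^2=(r-1)\theta^{2-r}$. Obtain $F^{(\rho)}$ from $F$ by replacing each $\xi$ with $1+\rho(\xi-1)$. Then*

$$\|F\|_{L^r}\le\|F^{(\rho)}\|_{L^2}\quad\text{if }r\ge2,\qquad \|F\|_{L^r}\ge\|F^{(\rho)}\|_{L^2}\quad\text{if }r\le2.$$

**Proof.** Single out one variable and write $F=F_0+F_1(\xi-1)$. The polynomials $F_0,F_1$ have nonnegative coefficients and $F_1\le F_0$, so $0\le F\le F_0/\theta$.

Let $r\ge2$. On $[0,1/\theta]$ the second derivative of $x^r$ is at most $r\rho^2$. Where $F_0>0$, Taylor's theorem and Bernoulli's inequality give

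$$\mathbb E_\xi F^r\le F_0^r\Big(1+\frac r2\rho^2\sigma^2\frac{F_1^2}{F_0^2}\Big)\le(F_0^2+\rho^2\sigma^2F_1^2)^{r/2}.$$

Minkowski's inequality in $L^{r/2}$ then gives

$$\|F\|_{L^r}^2\le\|F_0\|_{L^r}^2+\rho^2\sigma^2\|F_1\|_{L^r}^2.$$

The quantity $\|F^{(\rho)}\|_{L^2}^2$ satisfies the same recursion with equality, so induction on the number of variables proves the claim. For $r\le2$, the Taylor, Bernoulli and Minkowski inequalities all reverse. □

## 4 Consensus and Efficiency

For $1\le T\le\infty$ define the nonnegative quadratic form

$$\Phi_T(f)=\sum_{t=0}^{T-1}\|fK^t-(f\mathbf 1)\pi\|^2.$$

With $\delta_x$ the unit mass at $x$, set

$$g_T=\max_x\Phi_T(\delta_x),\qquad \Gamma_T=g_T\max_v\pi(v)\kappa(v).$$

We omit the index when $T=\infty$. An averaged version of $\Gamma$ is

$$\bar\Gamma=\sum_{u\ne v}\pi(v)^2K(v,u)^2\Phi(\delta_u).$$

For a transitive design,

$$\Gamma=\bar\Gamma=\kappa\sum_{t\ge0}\Big(\sum_yK^t(x,y)^2-\frac1N\Big).$$

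This is the expected number of rounds in which two independent $K$-walks from the same sensor use the same link, in excess of the stationary rate.

**Theorem 4.1** *For every design and every $T$ such that $8\theta^{-2}\sigma^2\Gamma_T<1$,*

$$\mathbb EQ\le\frac{\max_x\|\delta_xK^T\|^2}{1-8\theta^{-2}\sigma^2\Gamma_T}, \tag{5}$$

*where the numerator is $1$ if $T=\infty$. In particular $\mathcal E\le Cp\Gamma$ whenever $p\Gamma\le c$. Conversely, every design satisfies*

$$\mathcal E\ge c\min\{p\bar\Gamma,(\bar\Gamma/\Gamma)^2\}.$$

**Proof.** Write $\nu=\mu K$ and $U=\sum_u\zeta(u)(\delta_u-\nu)$, so that $\mu^+=\nu+U/(1+X)$. Let $\Phi_T(\cdot,\cdot)$ be the associated bilinear form. Telescoping gives $\Phi_T(\mu)-\Phi_T(\nu)=Q-\|\mu K^T\|^2$. Since $\mu^+$ and $\mu$ have the same law and $\mathbb E[U\mid\mu]=0$,

$$\mathbb EQ-\mathbb E\|\mu K^T\|^2=\mathbb E\left[\frac{\Phi_T(U)}{(1+X)^2}-\frac{2X\,\Phi_T(\nu,U)}{1+X}\right]. \tag{6}$$

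Because $\Phi_T^{1/2}$ is a seminorm, $\Phi_T(\nu)\le g_T$ and $\Phi_T(\delta_u-\nu)\le4g_T$. Independence of the $\zeta(u)$ and the Cauchy–Schwarz inequality give

$$\mathbb E[\Phi_T(U)\mid\mu]=\sum_us_u\Phi_T(\delta_u-\nu)\le4g_Ts, \tag{7}$$

$$\mathbb E\big[|X\,\Phi_T(\nu,U)|\ \big|\ \mu\big]\le2s\sqrt{g_T\Phi_T(\nu)}. \tag{8}$$

By (3), $g_Ts\le\sigma^2\Gamma_TQ$. The right side of (6) is therefore at most $8\theta^{-2}\sigma^2\Gamma_T\mathbb EQ$. Convexity gives $\|\mu K^T\|^2\le\max_x\|\delta_xK^T\|^2$, and (5) follows.

For the converse take $T=\infty$. Since $\bar\Gamma\le\Gamma$, we may assume that $\mathcal E\le1$. Let $\Delta=\sum_v|\mu(v)-\pi(v)|$. Then $\Phi(\nu)=\Phi(\nu-\pi)\le g\Delta^2$, and so $\Phi(\delta_u-\nu)\ge\Phi(\delta_u)-2g\Delta$. The inequality $\mu^2\ge\pi^2-2\pi|\mu-\pi|$ gives

$$\sum_us_u\Phi(\delta_u)\ge\sigma^2(\bar\Gamma-2\Gamma\Delta).$$

Substituting in (6)–(8) and using $Q\ge1$, we obtain

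$$\mathcal E\ge\theta^2\sigma^2\bar\Gamma-C\sigma^2\Gamma\,\mathbb E[\Delta Q].$$

Since $\Delta\le\min\{2,\sqrt{Q-1}\}$, we have $\mathbb E[\Delta Q]\le\sqrt{\mathcal E}+2\mathcal E\le3\sqrt{\mathcal E}$. Hence either $\sqrt{\mathcal E}\ge c\bar\Gamma/\Gamma$ or $\mathcal E\ge\theta^2\sigma^2\bar\Gamma/2$. □

**Corollary 4.1** *Consider equal splitting on any connected undirected graph. Let $R(x,y)$ be the effective resistance with unit edge resistances. Let $R_{\max}$ be its maximum and $\bar R$ its mean under $\pi\otimes\pi$. Then $\mathcal E\le CpaR_{\max}$ whenever $paR_{\max}\le c$, and always*

$$\mathcal E\ge c\min\{pa\bar R,(\bar R/R_{\max})^2\}.$$

**Proof.** Let the graph have $m$ edges, so that $\pi(v)\kappa(v)=\alpha^2/2m$. Let $\gamma_j$ be the nonzero eigenvalues of $I-S$, with eigenfunctions $\varphi_j$ orthonormal in $L^2(\pi)$. The corresponding eigenvalues of $I-K^2$ lie between $2\theta\alpha\gamma_j$ and $2\alpha\gamma_j$. Thus $\Phi(\delta_x)$ is comparable to $\alpha^{-1}\sum_j\varphi_j(x)^2/\gamma_j$.

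Averaging the identity $2mR(x,y)=\sum_j(\varphi_j(x)-\varphi_j(y))^2/\gamma_j$ over $y$ gives

$$2m\sum_y\pi(y)R(x,y)=\sum_j\frac{\varphi_j(x)^2+1}{\gamma_j}.$$

It follows that $\Gamma\le C\alpha R_{\max}$ and that $\bar\Gamma=(\alpha^2/2m)\sum_x\pi(x)\Phi(\delta_x)\ge c\alpha\bar R$. Apply Theorem 4.1. □

Suppose that the degrees are comparable and that $R_{\max}/\bar R$ is bounded. Then the efficiency tends to one if and only if $pa\bar R\to0$.

### 4.1 Transitive Networks

For transitive designs the efficiency can be determined exactly. Let $t_*$ be the least constant such that $\Phi(f)\le t_*\|f\|^2$ whenever $f\mathbf 1=0$. This is a relaxation time. It satisfies $t_*\ge1$ and $g\le Nt_*$. If $K$ is also normal, with eigenvalues $1,\lambda_2,\dots,\lambda_N$, then

$$t_*=\max_{j\ge2}\frac1{1-|\lambda_j|^2},\qquad g=\sum_{j\ge2}\frac1{1-|\lambda_j|^2},\qquad \Gamma=\frac{\kappa g}N. \tag{9}$$

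The condition $t_*/g\to0$ thus says that no single mode dominates. With equal splitting, it holds for tori $\mathbb Z_L^d$ with $d\ge2$, for hypercubes and for transitive expanders. It fails for rings.

**Theorem 4.2** *Consider a sequence of transitive designs and loss rates such that $t_*/g\to0$ and $\beta_N:=\sigma^2\Gamma\to\beta\in[0,\infty)$. Then*

$$\frac{N_{\rm eff}}N\longrightarrow\max(1-\beta,0).$$

The factor $(1-\beta)^{-1}$ is familiar as a second moment of unnormalized partition functions [2, 4]. The difficulty here is the normalization. Over infinite time, $\mu$ occasionally concentrates on a few sensors, and $Q$ is then of order $N$. The following lemma, proved in the appendix, shows that these episodes are negligible.

**Lemma 4.1** *Under the hypotheses of Theorem 4.2 with $\beta<1$,*

$$\lim_{h\to\infty}\limsup_N\mathbb E(Q-h)_+=0.$$

**Proof of Theorem 4.2.** By transitivity, $\Phi(\delta_u)=g$ for all $u$, and $gs=\beta_NQ$. Put $\eta=\min\{1,Qt_*/g\}$. Both $\Phi(\nu)/g$ and $Q/N$ are at most $\eta$. By (7) and (8),

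$$\mathbb E[\Phi(U)\mid\mu]=gs\,(1+O(\sqrt\eta)),$$

and the second term of (6) has conditional mean $O(gs\sqrt\eta)$.

To remove the factor $(1+X)^{-2}$, note that $\zeta(u)^2\le C\max\mu^2\le CQ/N$ and $s\le CQ/N$. Expanding in the independent variables $\zeta(u)$ gives

$$\mathbb E[\Phi(U)X^2\mid\mu]\le4g\Big(\sum_u\mathbb E[\zeta(u)^4\mid\mu]+3s^2\Big)\le Cgs\eta.$$

By Cauchy–Schwarz, $\mathbb E[\Phi(U)|X|\mid\mu]\le Cgs\sqrt\eta$. Identity (6) therefore becomes

$$(1-\beta_N)\,\mathbb EQ=1+O\big(\beta_N\mathbb E[Q\sqrt\eta]\big).$$

Suppose that $\beta<1$. On $\{Q\le2h\}$ the error term tends to zero because $t_*/g\to0$. On the complement $Q\le2(Q-h)_+$, and Lemma 4.1 applies. Hence $N/N_{\rm eff}=\mathbb EQ\to(1-\beta)^{-1}$.

Suppose now that $\beta\ge1$, and fix $\beta'\in(0,1)$. Keeping $K$ fixed, choose $p'<p$ with $p'\Gamma/(1-p')=\beta'$. A link variable at rate $p$ is distributed as the product of one at rate $p'$ and an independent variable of mean one. Jensen's inequality gives $\lambda(p)\le\lambda(p')$. By (4) and the case already proved,

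$$\liminf\beta_N\mathbb EQ\ge\frac{c\beta'}{1-\beta'}.$$

Letting $\beta'\uparrow1$ shows that $\mathbb EQ\to\infty$. □

**Example:** Consider the broadcast rule of [21] on the periodic square grid, so that $a=4/5$ and $S=1/4$ on links. Here $\kappa=\alpha^2/4$, and the mode of small frequency $\omega$ has $1-\lambda_\omega^2\sim\alpha|\omega|^2/2$. Formula (9) gives $\Gamma\sim\alpha\log N/(8\pi)$, where $\pi$ is the usual constant. If $p\log N\to b<\infty$, then $\alpha\to4/5$ and

$$\frac{N_{\rm eff}}N\longrightarrow\max\Big(1-\frac b{10\pi},\,0\Big).$$

The coefficient is small, so the degradation with $N$ is slow. The next section shows that at a fixed loss rate it is eventually complete.

## 5 Collapse of the Consensus

We now drop transitivity. Define

$$J_\tau=\min_x\sum_{t<\tau}\sum_yK^t(x,y)^2\kappa(y).$$

This is the least expected number of rounds, among the first $\tau$, in which two independent walks from one sensor use the same link.

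**Theorem 5.1** *Consider a nondegenerate design of growth $D$. If $\sigma^2J_\tau\ge16(D+1)/\theta$ for some integer $\tau$, then*

$$N_{\rm eff}\le C\tau^{4D+12},$$

*where $C$ depends only on $\theta$ and $D$.*

**Proof.** Let $Z_{m,n}(x,y)=(W_{m+1}\cdots W_n)(x,y)$ and $Z_{m,n}(x)=\sum_yZ_{m,n}(x,y)$. As a function of $n$, the latter is a martingale of mean one. It grows by a factor of at most $1/\theta$ per round. For a large integer $C_0=C_0(\theta,D)$, set

$$T=(C_0\tau)^{4D+12},\qquad \Lambda=T^{2D+2},\qquad r=1+\frac1{4D+4},$$

$$n=\lceil\log_2T\rceil,\qquad t_0=n\tau,\qquad t_1=t_0^{D+3}.$$

Note that $\Lambda^{r-1}=\sqrt T$.

*Step 1: A moment close to the first is large.* In Lemma 3.2 we have $\rho^2\ge\theta/(4D+4)$, so $\rho^2\sigma^2J_\tau\ge4$. Take two independent $K$-walks from $x$, and let $I_t$ indicate that they use the same link in round $t$. Then

$$\mathbb E\big(Z^{(\rho)}_{0,t_0}(x)\big)^2=\mathbb E\prod_{t=1}^{t_0}(1+\rho^2\sigma^2I_t).$$

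Expand the product. Keep only the terms with $n$ factors whose successive times, starting from zero, differ by at most $\tau$. After a shared link both walks are at the same sensor. By the Markov property these terms sum to at least $(\rho^2\sigma^2J_\tau)^n\ge4^n$. Lemma 3.2 gives

$$\mathbb EZ_{0,t_0}(x)^r\ge2^n\ge T\qquad\text{for every }x. \tag{10}$$

*Step 2: Large values can occur near every sensor.* Call $y$ *favorable* if

$$\mathbb P\Big(\max_{t\le t_0}Z_{0,t}(y)\ge\Lambda\Big)\ge\tfrac12(\Lambda/\theta)^{-r}.$$

Suppose that $B(x,t_0)$ contains no favorable sensor. Let $m_*$ be the maximum of $\mathbb EZ_{0,t}(y)^r$ over all pairs with ${\rm dist}(x,y)+t\le t_0$, and take a maximizing pair.

The event that the martingale stays below $\Lambda$ up to time $t$ contributes at most $\Lambda^{r-1}$ to this moment. Suppose instead that it first reaches $\Lambda$ at time $j\le t$. Then $Z_{0,t}(y)$ is at most $\Lambda/\theta$ times a convex combination of the variables $Z_{j,t}(y')$ with $y'\in B(y,j)$. The coefficients are determined by the first $j$ rounds. By Jensen's inequality, the conditional $r$th moment is at most $(\Lambda/\theta)^rm_*$.

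Hence $m_*\le\sqrt T+m_*/2$, which contradicts (10). Every ball of radius $t_0$ therefore contains a favorable sensor.

*Step 3: The walk finds a favorable sensor.* Let $f$ be a function vanishing on the favorable sensors. Join each sensor to a favorable one by a path of length at most $t_0$, ignoring directions. Each link lies on at most $t_0^D$ of these paths, so

$$\sum_xf(x)^2\le t_0^{D+1}\sum_{(u,v)\in E}(f(u)-f(v))^2.$$

Together with nondegeneracy, this gives

$$\|f\|_{L^2(\pi)}^2-\|Kf\|_{L^2(\pi)}^2\ \ge\ \sum_{x,y}\pi(x)K(x,x)K(x,y)(f(x)-f(y))^2\ \ge\ \gamma\|f\|^2_{L^2(\pi)},$$

where $\gamma=\theta^4\alpha t_0^{-D-1}$.

Apply this contraction $t_1$ times to the indicator of the unfavorable part of $B(x,t_1)$, setting the function to zero on favorable sensors after each step. The walk from $x$ then avoids the favorable sensors for $t_1$ rounds with probability at most $\theta^{-1/2}t_1^{D/2}e^{-\gamma t_1/2}$. Since $1\le J_\tau\le\alpha^2\tau$, we have $\gamma t_1\ge\theta^4t_0$. The probability is thus at most $1/2$ if $C_0$ is large.

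*Step 4: A fractional moment is small.* Fix $x$. Let $\mathcal A$ be the event that $Z_{m,m+t}(y)\ge\Lambda$ for some $m\le T-t_0$, $t\le t_0$ and $y\in B(x,T)$. Doob's inequality and a union bound give

$$\mathbb P(\mathcal A)\le T^{D+1}/\Lambda=T^{-D-1}.$$

Let $\tilde{\mathbb P}$ have density $Z_{0,T}(x)$ with respect to $\mathbb P$. To sample it, run a $K$-walk from $x$, force every packet along its path to be delivered, and sample the other packets as usual.

Divide time into blocks of length $t_1+t_0$. In each block, whatever the past, the walk reaches a favorable sensor within $t_1$ rounds with probability at least $1/2$. Suppose it first does so at $y$ at time $m$. The next $t_0$ rounds then have density $Z_{m,m+t_0}(y)$. By optional stopping, level $\Lambda$ is reached from $(m,y)$ with conditional probability at least

$$\Lambda\cdot\tfrac12(\Lambda/\theta)^{-r}\ge\frac{\theta^2}{2\sqrt T}.$$

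Since $t_1+t_0\le2T^{1/4}n^{D+3}$, for large $C_0$ we obtain

$$\tilde{\mathbb P}(\mathcal A^c)\le\exp\Big(-\frac{\theta^2}{4\sqrt T}\Big\lfloor\frac T{t_1+t_0}\Big\rfloor\Big)\le T^{-D-1}.$$

Apply Cauchy–Schwarz, first to the sum over $y$ and then on each of $\mathcal A$ and $\mathcal A^c$:

$$\sum_y\mathbb EZ_{0,T}(x,y)^{1/2}\le T^{D/2}\big(\mathbb P(\mathcal A)^{1/2}+\tilde{\mathbb P}(\mathcal A^c)^{1/2}\big)\le\frac2{\sqrt T}\le\frac1e.$$

*Step 5: Conclusion.* The square root is subadditive and successive periods of length $T$ are independent. Hence $\mathbb E(\mathbf 1^{\mathsf T}W_1\cdots W_{jT}\mathbf 1)^{1/2}\le Ne^{-j}$ for every $j$. Jensen's inequality gives $\lambda\le-2/T$. By (3), (4) and $\mu\le w/\theta$,

$$2/T\le C\,\mathbb Es\le C/N_{\rm eff}.\qquad\square$$

### 5.1 Planar Networks

Suppose that the sensors lie in the plane, that links have bounded length, and that each unit disc holds a bounded number of sensors. Then for some constant $A$,

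$$|B(x,r)|\le Ar^2\qquad\text{for all }x\text{ and all }r\ge1. \tag{11}$$

This is the only geometric property we need. Links may cross, and the deployment may have arbitrary holes and boundaries.

**Theorem 5.2** *Every nondegenerate reversible design satisfying (11) has*

$$N_{\rm eff}\le e^{C/(pa)},$$

*where $C$ depends only on $\theta$ and $A$. Conversely, equal splitting on the periodic square grid has $N_{\rm eff}\ge c\min\{N,e^{c/(pa)}\}$.*

**Proof.** By reversibility and nondegeneracy, $J_\tau\ge c\alpha^2\min_x\sum_{t<\tau}K^{2t}(x,x)$. For $b\in[-1,1]$ we have

$$\sum_{t<\tau}b^{2t}\ge\frac1{1-b^2+1/\tau}\ge\frac1{2(1-b)+1/\tau}.$$

The spectral theorem and Cauchy–Schwarz in $L^2(\pi)$ then give, for every $f\ne0$,

$$\sum_{t<\tau}\frac{K^{2t}(x,x)}{\pi(x)}\ge\frac{f(x)^2}{2\langle f,(I-K)f\rangle_\pi+\langle f,f\rangle_\pi/\tau}.$$

For $r\ge2$ take

$$f(y)=\Big(1-\frac{\log(1+{\rm dist}(x,y))}{\log r}\Big)_+,\qquad \tau=\lceil r^3/\alpha\rceil.$$

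Summing over dyadic shells with (11) bounds the denominator by $C\pi(x)\alpha/\log r$. Hence $J_\tau\ge c\alpha\log r$. Condition (11) also gives growth $D$ for some $D=D(A)$. Theorem 5.1 therefore applies with $r=e^{C/(pa)}$ and proves the upper bound.

On the grid, the eigenvalues give the standard estimate $\|\delta_xK^t-\pi\|^2\le CN/(1+\alpha t)$. Thus $\Gamma_T\le C\alpha\log(2+\alpha T)$. If $pa$ is small, choose $T=\lceil\alpha^{-1}e^{c/(pa)}\rceil$ with $c$ small. Then (5) gives $N/N_{\rm eff}\le2(1+CNe^{-c/(pa)})$. If $pa$ is not small, the lower bound follows from $N_{\rm eff}\ge1$. □

**Remark 5.1** For fixed $p$, a design as in Theorem 5.2 can keep positive efficiency only if $a=O(1/\log N)$. On the grid this order also suffices.

### 5.2 Probability of Error

**Theorem 5.3** *Consider two equally likely hypotheses with conditionally i.i.d. observations. Assume that the two observation laws are distinct and mutually absolutely continuous, and that the log-likelihood ratio is integrable under $H_1$. For a nondegenerate design of growth $D$, the consensus is wrong with probability at least*

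$$\exp\left(-C\Big(\frac{\log 2N_{\rm eff}}{pa}\Big)^{D+1}\right),$$

*where $C$ depends only on $\theta$, $D$ and the observation laws.*

**Proof.** We work under $H_1$. Let $\ell=\log(f_1/f_2)$. Since $\mathbb Ee^{-\ell}=1$ and $\ell$ is not almost surely zero, there is $b>0$ with $\mathbb P(\ell\le-b)\ge b$. Fix $\eta>0$ with $2\eta\,\mathbb E|\ell|<b(1-\eta)$.

Put $\varepsilon=\theta^2/(2N_{\rm eff})$. Then $\mathbb E\max\mu\ge\mathbb E\sum\mu^2\ge2\varepsilon$. So with probability at least $\varepsilon$, some sensor $x$ has $\mu(x)\ge\varepsilon$.

Apply (2) for $n\ge2$ further rounds. Condition on there being no loss in the rows of $W_1,\dots,W_n$ indexed by $B(x,n)$. This event has probability at least $e^{-Cn^{D+1}}$. On it, the unnormalized mass originating at $x$ grows to at least $\varepsilon(1+\alpha\sigma^2)^n$. Mass ending outside $B(x,2n)$ uses none of the conditioned links. Its total is therefore at most $2$ with conditional probability at least $1/2$.

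Take $n=\lceil C(pa)^{-1}\log2N_{\rm eff}\rceil$. By invariance and $w\le\mu/\theta$, some ball of radius $2n$ carries $w$-mass at least $1-\eta$, with probability at least $e^{-Cn^{D+1}}$.

Given such a $w$, all sensors in the ball have $\ell\le-b$ with probability at least $b^{(2n)^D}$. Independently, the other sensors contribute at most $2\eta\,\mathbb E|\ell|$ with probability at least $1/2$. The consensus then selects $H_2$. □

Fix $p$ and $a$. For the planar designs of Theorem 5.2, the error probability is bounded below independently of $N$. For nondegenerate designs of any fixed growth $D$, the bound $N_{\rm eff}\le N$ shows that the error exponent in $N$ is zero. With feedback, the algorithm of [21] has the positive exponent of the MAP rule. High efficiency thus describes typical loss patterns and does not imply exponentially small error.

## 6 Modified Splitting Weights

The planar bound arises because two packets that start together keep meeting. A drift that varies across the network at every scale can separate them. The idea comes from transport in layered media [19, 3] and from enhanced dissipation by rough shear flows [23].

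Let $L=2^m$ with $m\ge2$, and let $V=\mathbb Z_L^2$. In the trigonometric expressions of this section, $\pi$ is the usual constant. With ${\rm sgn}\,0=0$, define

$$b(y)=\frac15\sum_{j=1}^{m-1}2^{-j/2}\,{\rm sgn}\cos\frac{\pi y}{2^j},\qquad |b(y)|\le\frac12.$$

Take $a=1/2$. A sensor in row $y$ gives weight $1/4$ to each vertical neighbor, and weights $(1\pm b(y))/4$ to its right and left neighbors. This matrix $S$ is doubly stochastic, and its positive entries are at least $1/8$. With $\theta\le1/8$, the design meets every assumption of Theorem 5.2 except reversibility.

**Theorem 6.1** *There is an absolute constant $C$ such that this design has $N_{\rm eff}\ge(1-Cp)N$ for all $m\ge2$ and all $p\le1/2$.*

**Proof.** By (5) with $\theta=1/2$, it suffices to show that $\Gamma\le C$. Note that $\alpha\in[1/3,1/2]$.

Take the Fourier transform in the horizontal coordinate, with frequencies $\omega=2\pi k/L$ for $-L/2<k\le L/2$. Up to the sign of $\omega$, the matrix $K$ becomes

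$$K_\omega(y,y\pm1)=\frac\alpha4,\qquad K_\omega(y,y)=1-\alpha+\frac\alpha2\big(\cos\omega+{\rm i}\,b(y)\sin\omega\big)=:\Big(1-\frac\alpha2\Big)\phi(y).$$

Here $|\phi|\le1$, and $K_0$ is a lazy simple walk on $\mathbb Z_L$. The entry $K_\omega^t(y,y')$ is a sum over paths of this walk from $y$ to $y'$. Each path contributes its probability times the product of $\phi$ over its holding steps.

We claim that for every $\omega\ne0$ there is a positive integer $t_\omega\le C|\omega|^{-4/3}$ such that

$$\max_y\sum_{y'}|K_\omega^{t_\omega}(y,y')|\le1-c. \tag{12}$$

If $|\omega|$ exceeds a fixed constant, then $|\phi|\le1-c$ and we take $t_\omega=1$.

For small $\omega$, let $n=2^{j-1}$ with $j\le m-1$ to be chosen. Call the odd multiples of $n$ *centers*, and let $y_0$ be one of them. The terms of $b$ with index below $j$ are even about $y_0$. The term with index $j$ is odd about $y_0$. The terms with larger index are constant on $(y_0-n,y_0+n)$. Therefore

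$$b(y_0+h)-b(y_0-h)=\pm\tfrac25(2n)^{-1/2}\qquad(0<h<n), \tag{13}$$

with a sign that does not depend on $h$.

Call an excursion from a center *long* if it stays at distance less than $n$ from that center and contains at least $n^2$ holding steps. By the invariance principle, there is an absolute integer $C_1$ with the following property. For large $n$, the walk from any row completes a long excursion within $t_\omega:=C_1n^2$ steps with probability at least $c$.

On this event, reflect the first long excursion about its center. This is an involution on paths that preserves probabilities and endpoints. By (13), each holding step in the excursion changes $\arg\phi$ by an amount comparable to $n^{-1/2}|\omega|$, always with the same sign. The total change therefore has magnitude between $cn^{3/2}|\omega|$ and $C_2n^{3/2}|\omega|$, for an absolute constant $C_2\ge1$.

Let $n$ be the largest power of two with $C_2n^{3/2}|\omega|\le1$. It is large when $\omega$ is small, and $n\le L/4$ because $|\omega|\ge2\pi/L$. The products along paired paths have modulus at most one, and their arguments differ by an angle in $[c,1]$. Their average has modulus at most $1-c$. This proves (12).

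Apply (12) repeatedly during the first half of $t$ steps, and the entrywise bound $|K_\omega|\le K_0$ during the second half. This gives

$$\sum_{y'}|K^t_\omega(y,y')|^2\le Ce^{-ct/t_\omega}\Big(\frac1{\sqrt{1+t}}+\frac1L\Big).$$

For the zero frequency, $\sum_t\sum_{y'}(K_0^t(y,y')-1/L)^2\le CL$. Parseval's identity now yields

$$\Gamma\le\frac CL\Big(L+\sum_{\omega\ne0}\big(|\omega|^{-2/3}+L^{-1}|\omega|^{-4/3}\big)\Big)\le C.\qquad\square$$

**Remark 6.1** The design needs no acknowledgments, no additional state variables and no estimate of $p$. It does need link weights assigned according to position. The rate of transmission $a=1/2$ does not decrease with $N$.

## 7 Conclusion

We have studied what push-sum detection loses when packets are dropped without acknowledgment. The governing quantity is the loss rate times the number of links shared by two random walks. When it is small, it bounds the error on an arbitrary network. It determines the limiting efficiency of transitive networks under a mixing condition. For nondegenerate reversible designs in the plane it grows with the scale, and the consensus uses a bounded effective number of sensors. On the square grid a multiscale drift removes this limitation.

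The analysis assumes independent losses at a common rate, and it does not treat quantized messages. The exact efficiency of non-transitive networks and the best constant in Theorem 5.2 remain open.

## 8 Appendix

**Proof of Lemma 4.1**

Constants may now depend on $\beta$. All $o(1)$ terms refer to the sequence of designs and are uniform in the initial vector. Write $\psi=\Phi/g$, so that $\psi\le1$ on probability vectors.

For a probability vector $\nu_0$, define

$$\nu_t=\nu_0W_1\cdots W_t,\qquad Z_t=\nu_t\mathbf 1,\qquad Q_t=\|\nu_t\|^2.$$

Choose $r>2$ and $\delta\in(0,1)$ such that $\beta':=\rho^2\beta_N\le1-\delta$ for large $N$, with $\rho\ge1$ as in Lemma 3.2. Put $T=\lfloor\delta g/4\rfloor$, and note that $T/t_*\to\infty$.

*Bounds without normalization.* Let $q_t=\mathbb E\|\nu_t^{(\rho)}\|^2$. Lemma 3.2, applied to each entry, and Minkowski's inequality give $\|Q_t\|_{L^{r/2}}\le q_t$. The noise terms of different rounds and sensors are orthogonal, so

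$$q_t=1+a_t+\frac{\beta'}g\sum_{j<t}q_j(1+b_{t-1-j}), \tag{14}$$

where $a_t=\|\nu_0K^t-\pi\|^2$ and $b_t=\|\delta_xK^t-\pi\|^2$. These satisfy $\sum a_t=g\psi(\nu_0)$ and $\sum b_t=g$.

Summing (14) over $t<2T$ gives $\sum_{t<2T}q_t\le4g/\delta$. In particular,

$$\mathbb EZ_t^2=1+\frac{\beta_N}g\sum_{j<t}\mathbb EQ_j\le C\qquad(t\le2T).$$

Set $C_3=(1+4/\delta)/\delta$ and $e_t=(q_t-C_3)_+$. For $t<2T$, (14) implies

$$e_t\le a_t+\frac{\beta'}g\sum_{j<t}e_jb_{t-1-j}.$$

Hence $\sum_{t<2T}e_t\le g\psi(\nu_0)/\delta$.

If $q_t\le2C_3$, the moment bound gives $\mathbb E(Q_t-h)_+\le Ch^{1-r/2}$. Otherwise $\mathbb EQ_t\le q_t\le2e_t$. Thus for all $h>0$,

$$\sum_{t<2T}\mathbb E(Q_t-h)_+\le Cg\big(\psi(\nu_0)+h^{1-r/2}\big). \tag{15}$$

*One cycle.* Let $\tau$ be the smaller of $T$ and the first time at which $Z_t<1/2$. Call the cycle $[0,\tau]$ *complete* if $Z_\tau\ge1/2$, in which case $\tau=T$. Optional stopping and Cauchy–Schwarz give

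$$1=\mathbb EZ_\tau\le\tfrac12+C\,\mathbb P(\text{complete})^{1/2}.$$

So the cycle is complete with probability at least $c$. We always have $Z_\tau\ge\theta/2$. We claim that $\nu'=\nu_\tau/Z_\tau$ satisfies

$$\mathbb E[\psi(\nu');\text{ complete}]=o(1),\qquad \mathbb E\psi(\nu')\le C\psi(\nu_0)+o(1). \tag{16}$$

For the first assertion, note that $Q_t-Z_t^2=\|\nu_t-Z_t\pi\|^2\ge\Phi(\nu_t)/t_*$. For $t<T$ this gives

$$\mathbb E\Phi(\nu_{t+1})=\mathbb E\big[\Phi(\nu_t)-(1-\beta_N)(Q_t-Z_t^2)+\beta_NZ_t^2\big]\le\Big(1-\frac\delta{t_*}\Big)\mathbb E\Phi(\nu_t)+C.$$

Hence $\mathbb E\psi(\nu_T)\le e^{-\delta T/t_*}+Ct_*/g=o(1)$.

For the second assertion, note that $\Phi(fK)\le(1-1/t_*)\Phi(f)$. The first $\lceil t_*\rceil$ terms in the definition of $\Phi(f)$ therefore make up at least half of it. By Jensen's inequality at the stopping time $\tau$,

$$\mathbb E\Phi(\nu_\tau)\le2\sum_{j<\lceil t_*\rceil}\mathbb EQ_{\tau+j}\le4t_*h+2\sum_{t<2T}\mathbb E(Q_t-h)_+.$$

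Now use (15) with $h=\sqrt{g/t_*}$. This proves (16).

*Many cycles.* Start the chain (2) from the invariant law of $\mu$. Divide its trajectory into successive cycles, renormalizing at the start of each. Let $\mu^{(j)}$ be the initial vector of cycle $j$.

The probability that none of $k$ consecutive cycles is complete is at most $(1-c)^k$. Otherwise, apply the first part of (16) to a complete cycle and the second part to the cycles after it. For $j\ge k$ this gives

$$\mathbb E\psi(\mu^{(j)})\le(1-c)^k+C^k\,o(1).$$

Since $k$ is arbitrary, $\limsup_{j\to\infty}\mathbb E\psi(\mu^{(j)})=o(1)$.

Before the end of a cycle, the normalized vector has squared norm at most $4Q_t$. By (15), the sum of $(Q-4h)_+$ over the rounds of cycle $j$ has mean at most

$$Cg\big(\mathbb E\psi(\mu^{(j)})+h^{1-r/2}\big).$$

For a fixed design, the first $n$ cycles cover at least $cnT/2$ rounds with probability tending to one as $n\to\infty$. Also $Q\le N$ in every round. Sum over these $cnT/2$ rounds, use stationarity, and let $n\to\infty$. Since $T$ is comparable to $g$, we obtain

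$$\mathbb E(Q-4h)_+\le C\big(o(1)+h^{1-r/2}\big).$$

This proves the lemma. □
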